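# Complexity Reduction for the Sugeno Integral: Trading Margin for Maxitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how large the degree of maxitivity $k$ of a Sugeno classifier must be if only instances outside a margin $\rho$ around the threshold $\beta$ have to be classified correctly. For independent, quantile-normalized features, the answer does not depend on the number of features. Let $\kappa=\log(\beta-\rho)/\log(\beta+\rho)$. If $\kappa>2$, we show that the worst-case error of the best $k$-maxitive classifier is $k^{1-\kappa}$ up to a polylogarithmic factor. The upper bound extends to ordinal features, and no classifier that reads only $k$ fixed features can match it. For narrower margins, we determine the exponent up to a factor depending on $\beta$. To this end, we prove that every Sugeno integral is within $t$ of a Sugeno integral of $k$ criteria, except with probability $28k^{-t/12}$.

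## 1 Introduction

The Sugeno integral [21] aggregates ordinal evaluations by means of minima and maxima, so its predictions can be read as rules. Since a capacity on $m$ criteria has $2^m-2$ free values, one often works with $k$-maxitive capacities [7], whose rules have at most $k$ conditions.

Our starting point is the Sugeno classifier of Abbaszadeh and Hüllermeier [1]. It replaces each feature by its quantile, aggregates the quantiles, and compares the result with a threshold $\beta$. The learning method has two hyper-parameters, the degree $k$ and a margin $\rho$, both chosen by validation. A stability theorem in [1] shows that a nearly $k$-maxitive capacity has a nearly $k$-maxitive integral. However, it gives no a priori bound on $k$, and for the minimum of $m$ criteria it returns $k=m$.

We ask how the two hyper-parameters are related: *given a margin, how much accuracy can be lost by imposing $k$-maxitivity?* The quantile transformation makes this question meaningful, because it turns the margin into an amount of probability mass in each feature.

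The closest earlier results come from the analysis of Boolean functions, where a $k$-maxitive classifier is a monotone disjunctive normal form (DNF) of width $k$. Friedgut [12] approximates functions of small total influence by functions of few variables, called juntas, and there are analogues for Lipschitz functions and grids [3, 5]. Recently, Liu and Meng [16] proved Friedgut's conjecture on approximation by narrow monotone DNFs. The optimal width, $2^{O(K/\varepsilon)}$ for total influence $K$ and error $\varepsilon$, is given by Filmus and Minzer [9]. For a fixed margin, these bounds yield an error of order $1/\log k$.

The junta theorem for independent sets in graph powers [8], in the form given in [13], does have polynomial bounds, with an unspecified exponent depending on the graph. Some power law is therefore to be expected, and our concern is its exponent. We determine the exponent exactly for wide margins, by a combinatorial construction, and show that it lies beyond the reach of any junta theorem. For narrow margins, we determine its order in $\rho$ but not its exact value.

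Section 2 fixes the notation. Section 3 states the problem and a lower bound. Section 4 treats wide margins, and Section 5 treats arbitrary margins. Section 6 concludes, and the lower bounds are proved in the appendix.

## 2 The Sugeno Integral

### 2.1 Definition and Level Sets

A capacity on $[m]=\{1,\dots,m\}$ is a monotone map $\mu:2^{[m]}\to[0,1]$ with $\mu(\emptyset)=0$ and $\mu([m])=1$. The Sugeno integral of $u\in[0,1]^m$ is
$$
S_\mu(u)=\bigvee_{A\subseteq[m]}\Big(\mu(A)\wedge\bigwedge_{i\in A}u_i\Big).
$$
In terms of the level sets $L_t(u)=\{i: u_i\ge t\}$, it is characterized by
$$
S_\mu(u)\ge t\iff \mu(L_t(u))\ge t. \tag{1}
$$

### 2.2 The $k$-maxitive Case

A capacity $\nu$ is $k$-maxitive if $\nu(A)=\max\{\nu(T):T\subseteq A,\ |T|\le k\}$ for all $A$. Let $\mathcal H_k$ consist of the classifiers $\mathbb I(S_\nu(u)\ge\tau)$, with $\nu$ $k$-maxitive and $\tau\in(0,1]$, together with the two constant classifiers. These are exactly the functions
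$$
h(u)=\bigvee_{T\in\mathcal T}\mathbb I\big(T\subseteq L_\tau(u)\big), \tag{2}
$$
where $\mathcal T$ is a family of sets of size at most $k$, called *terms*. One direction follows from (1). For the other, given a nonconstant $h$, let $\nu(A)=1$ if $A$ contains a term and $\nu(A)=0$ otherwise.

## 3 The Sugeno Classifier with a Margin

Independent continuous features, transformed by their distribution functions, give a vector $U$ that is uniform on $[0,1]^m$. We assume this distribution unless stated otherwise. Logarithms are natural. Put
$$
a=\beta-\rho,\qquad b=\beta+\rho,\qquad \kappa=\frac{\log a}{\log b}\ge1,
$$
where $0<a\le b<1$. An instance is *positive* if $S_\mu(u)\ge b$ and *negative* if $S_\mu(u)<a$. These are the margin constraints imposed on training examples in [1]. We define
$$
\operatorname{err}_\mu(h)=\mathbf P\big(S_\mu(U)\ge b,\ h(U)=0\big)+\mathbf P\big(S_\mu(U)<a,\ h(U)=1\big)
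$$
and study the worst-case cost of $k$-maxitivity,
$$
\mathcal E_k=\sup_{m}\ \sup_{\mu}\ \inf_{h\in\mathcal H_k}\operatorname{err}_\mu(h).
$$
The following lower bound is proved in Appendix A.

**Theorem 1.** *For every $k\ge1$, there is a capacity $\mu$ such that $\operatorname{err}_\mu(h)\ge \frac a2\,4^{-\kappa}\,k^{1-\kappa}$ for all $h\in\mathcal H_k$.*

In particular, without a margin we have $\kappa=1$, and $\mathcal E_k$ does not tend to zero.

Some assumption on the dependence between features is needed as well. Let all features equal one uniform variable, and then, with probability $1/2$, resample one randomly chosen feature. The marginals remain uniform. Take $S_\mu=\min$. For $v\ge b$, a classifier (2) either rejects the positive instance $(v,\dots,v)$ or accepts it through a term, which misses the resampled feature with probability at least $1-k/m$. Its error is therefore at least $\frac12a(1-b)(1-k/m)$.

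## 4 Complexity Reduction for Wide Margins

We now show that Theorem 1 gives the correct exponent whenever $\kappa>2$, that is, whenever $\beta-\rho<(\beta+\rho)^2$. This covers $\rho\ge0.12$ for $\beta=0.5$ and $\rho\ge0.061$ for $\beta=0.8$. Such margins lie within the range suggested in [1].

The idea is to fix a number of random *reference sets* of criteria. An instance is accepted if it can complete each reference set to a set of high capacity by contributing a few of its own satisfied criteria.

### 4.1 Two Inequalities for Random Sets

All random sets in this section contain their elements independently. The first inequality is the standard outcome of Frankl's random walk method [10]; see [11] for product measures.

**Lemma 1.** *Suppose that any two members of a family $\mathcal K$, not necessarily distinct, share at least $t$ elements. If $Y$ contains each element with probability at most $\pi<1/2$, then*
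$$
\mathbf P(Y\in\mathcal K)\le\Big(\frac{\pi}{1-\pi}\Big)^t .
$$

The lemma is usually stated with all probabilities equal to $\pi$. The form above follows by passing to the upward closure of $\mathcal K$.

The second inequality is also classical [14, Theorem 2.38]. We include the proof because we need unequal probabilities.

**Lemma 2.** *Let $\mathcal D$ be closed under taking subsets, and let $\theta\ge1$. If $W$ omits each element $i$ with probability $c_i$, and $V$ omits it with probability at most $c_i^\theta$, then $\mathbf P(V\in\mathcal D)\le\mathbf P(W\in\mathcal D)^\theta$.*

*Proof.* We use induction on the size of the ground set, the empty case being trivial. Fix an element $i$ and write $c=c_i$. Let $x\ge y$ be the probabilities that $W\setminus\{i\}$ and $W\cup\{i\}$ belong to $\mathcal D$, respectively. By the induction hypothesis,
$$
\mathbf P(V\in\mathcal D)\le y^\theta+c^\theta(x^\theta-y^\theta)\le\big(cx+(1-c)y\big)^\theta .
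$$
The last step holds because, by convexity, $(cx+z)^\theta-(cy+z)^\theta$ is at least as large at $z=(1-c)y$ as at $z=0$. ∎

### 4.2 Repairing a Reference Set

Let $\mathcal F\subseteq2^{[m]}$ be closed under taking supersets, and let $w\ge1$ be an integer. We say that $X$ *repairs* $W$ if there is a set $T\subseteq X$ with $|T|\le w$ and $T\cup W\in\mathcal F$. Small completions of random sets are central to the work on sunflowers and expectation thresholds in [2, 20]. Here we need a bound in which $W$ is only slightly denser than $X$ and the minimal members of $\mathcal F$ may be arbitrarily large.

**Lemma 3.** *Let $\eta>0$. Let $X$ and $W$ be independent and omit each element $i$ with probabilities $b_i$ and $b_i^{1+\eta}$, respectively. Then*
$$
\mathbf P\big(X\in\mathcal F,\ X\text{ does not repair }W\big)\le(1+\eta)^{-w}.
$$

*Proof.* Condition on $I=X\cap W$ and $Z=X\triangle W$. The pair $(X,W)$ is then determined by $Y=X\setminus W$, through
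$$
X=I\cup Y,\qquad W=I\cup(Z\setminus Y).
$$
Almost surely, every $i\in Z$ has $0<b_i<1$. The elements of $Z$ belong to $Y$ independently, with odds
$$
\frac{(1-b_i)\,b_i^{1+\eta}}{b_i\,(1-b_i^{1+\eta})}\le\frac1{1+\eta},
$$
since $1-b_i^{1+\eta}=\int_{b_i}^1(1+\eta)s^\eta\,ds\ge(1+\eta)b_i^\eta(1-b_i)$.

Let $\mathcal K$ be the family of those $Y\subseteq Z$ for which the event in the lemma occurs. Take $Y,Y'\in\mathcal K$, and let $(X,W)$ be the pair determined by $Y$. The set $T=Y\cap Y'$ lies in $X$. Moreover, $Y'\setminus Y\subseteq W$, so that
$$
T\cup W\supseteq I\cup Y'\in\mathcal F .
$$
As $X$ does not repair $W$, we must have $|Y\cap Y'|>w$. Lemma 1 with $\pi=1/(2+\eta)$ now bounds the conditional probability by $(1+\eta)^{-w}$. ∎

### 4.3 Constructing the Classifier

The next theorem allows arbitrary marginals and thus includes ordinal features. For uniform features, its hypothesis holds with equality for $\kappa=\log a/\log b$.

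**Theorem 2.** *Let $\kappa>2$, and let $U_1,\dots,U_m\in[0,1]$ be independent with*
$$
\mathbf P(U_i<a)\le\mathbf P(U_i<b)^\kappa\qquad\text{for all }i.
$$
*Let $0<\eta\le\kappa-2$ and $\theta=(\kappa-1)/(1+\eta)$. For every capacity $\mu$ and all integers $M,w\ge1$, there is $h\in\mathcal H_{Mw}$ with*
$$
\operatorname{err}_\mu(h)\le M(1+\eta)^{-w}+\Big(\frac{\theta}{eM}\Big)^{\theta}. \tag{3}
$$
*Consequently, for every $k\ge2$, there is $h\in\mathcal H_k$ with*
$$
\operatorname{err}_\mu(h)\le C_\kappa\Big(\frac{\log^2k}{k}\Big)^{\kappa-1}, \tag{4}
$$
*where $C_\kappa$ depends only on $\kappa$.*

*Proof.* Put $\mathcal F=\{A:\mu(A)\ge b\}$, $X=L_b(U)$ and $b_i=\mathbf P(U_i<b)$. By (1), a positive instance has $X\in\mathcal F$, and a negative instance has $L_a(U)\notin\mathcal F$.

Draw sets $W_1,\dots,W_M$, independently of each other and of $U$, each omitting $i$ with probability $b_i^{1+\eta}$. Define
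$$
h(u)=\bigwedge_{j=1}^M\ \ \bigvee_{|T|\le w,\ T\cup W_j\in\mathcal F}\mathbb I\big(T\subseteq L_b(u)\big). \tag{5}
$$
Thus $h(U)=1$ if and only if $X$ repairs every $W_j$. Expanding the conjunction gives the form (2), with threshold $b$ and terms of size at most $Mw$. We bound both kinds of error on average over the reference sets.

*Positive instances.* By Lemma 3 and the union bound, the probability that $X\in\mathcal F$ and $h(U)=0$ is at most $M(1+\eta)^{-w}$.

*Negative instances.* Condition on $X=A$, and let
$$
q=\mathbf P(A\cup W_1\notin\mathcal F).
$$
Acceptance implies $A\cup W_j\in\mathcal F$ for all $j$, so it has conditional probability at most $(1-q)^M$.

On the other hand, $L_a(U)=A\cup V$, where $V\subseteq[m]\setminus A$ omits each $i\notin A$ independently, with probability
$$
\mathbf P(U_i<a\mid U_i<b)\le b_i^{\kappa-1}=\big(b_i^{1+\eta}\big)^\theta .
$$
Since $\theta\ge1$, Lemma 2 applies to $\mathcal D=\{B\subseteq[m]\setminus A: A\cup B\notin\mathcal F\}$. It shows that the instance is negative with conditional probability at most $q^\theta$.

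Given $X=A$, acceptance depends only on the reference sets, while negativity depends only on $U$. The two events are therefore conditionally independent, and both occur with probability at most
$$
q^\theta(1-q)^M\le q^\theta e^{-Mq}\le\big(\theta/(eM)\big)^\theta .
$$
Hence (3) holds on average, and so it holds for some choice of $W_1,\dots,W_M$.

For (4), we may assume that $k$ is large in terms of $\kappa$. Choose
$$
\eta=1/\log k,\qquad w=\lceil2\kappa\log^2k\rceil,\qquad M=\lfloor k/w\rfloor .
$$
As $\log(1+\eta)\ge\eta/2$, the first term of (3) is at most $k^{1-\kappa}$. As $\theta+\theta\eta=\kappa-1$ and $M^\eta\le e$, the second is at most $\theta^\theta M^{1-\kappa}\le\kappa^\kappa M^{1-\kappa}$. This gives (4). ∎

For uniform features, Theorems 1 and 2 together yield
$$
\boxed{\ \lim_{k\to\infty}\frac{\log(1/\mathcal E_k)}{\log k}=\frac{\log(\beta-\rho)}{\log(\beta+\rho)}-1\qquad\text{if }\ \beta-\rho<(\beta+\rho)^2.\ }
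$$
Thus, in the worst case, a degree of maxitivity $\varepsilon^{-1/(\kappa-1)+o(1)}$ is necessary and sufficient for error $\varepsilon$.

### 4.4 The Size of the Rule Base

The formula (5) may contain a number of terms that grows with $m$. Most of them can be deleted. The argument follows the DNF compression of Lovett, Wu and Zhang [17], with Lemma 2 in place of hypercontractivity. We return to uniform features.

**Corollary 1.** *Let $\kappa>2$. There is $C=C(a,b)$ with the following property. For every $\mu$ and $0<\varepsilon\le1/2$, some Sugeno classifier with $\operatorname{err}_\mu\le\varepsilon$ is an AND–OR–AND formula with at most $\varepsilon^{-C}$ occurrences of tests $u_i\ge b$.*

*Proof.* Apply (3) with $\eta=\kappa-2$, $M=\lceil3/\varepsilon\rceil$ and $w=\lceil\log(3M/\varepsilon)/\log(1+\eta)\rceil$. The resulting classifier (5) has error at most $2\varepsilon/3$.

Let $T_1,T_2,\dots$ be the terms of one of its $M$ disjunctions. Put $p=1-b$, and let $q_l$ be the probability that $T_l\cup X$ contains no earlier term. Then $T_l$ is the first term contained in $X$ with probability $p^{|T_l|}q_l$.

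Now replace $X$ by a set that omits elements with probability $\sqrt b$. Since $1-\sqrt b\ge p/2$, Lemma 2 with $\theta=2$ shows that $T_l$ is the first term contained in this set with probability at least $(p/2)^{|T_l|}\sqrt{q_l}$. These events are disjoint, so
$$
\sum_l p^{|T_l|}\sqrt{q_l}\le2^w .
$$
Put $\zeta=\varepsilon/(3M2^w)$ and delete all terms with $q_l\le\zeta^2$. This changes the disjunction with probability at most $\zeta2^w=\varepsilon/(3M)$. Since $\sum_lp^{|T_l|}q_l\le1$, at most $p^{-w}\zeta^{-2}$ terms remain. Doing this for every disjunction proves the claim, because $w=O(\log(1/\varepsilon))$. ∎

The logarithm of the number of such formulas is at most $\operatorname{poly}(1/\varepsilon)\log(2m)$. Suppose training instances are independent copies of $U$, and exactly those outside the margin receive their labels. By Hoeffding's inequality, empirical risk minimization over these formulas achieves $\operatorname{err}_\mu\le2\varepsilon$ with probability $1-\delta$ from $\operatorname{poly}(1/\varepsilon)\log(2m/\delta)$ instances. For comparison, the VC dimension of Sugeno classifiers is at least of order $2^m/\sqrt m$ [1].

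## 5 Complexity Reduction for Arbitrary Margins

If $\kappa\le2$, the exponent $\theta$ above falls below one, and Lemma 2 no longer applies. We then resort to selecting $k$ criteria. This has the advantage of approximating the integral itself, for all thresholds and margins at once.

**Theorem 3.** *For every capacity $\mu$ and every $k\ge2$, there are a set $J$ of at most $k$ criteria and a capacity $\nu$ with $\nu(A)=\nu(A\cap J)$ for all $A$, such that*
$$
\mathbf P\big(|S_\mu(U)-S_\nu(U)|>t\big)\le28\,k^{-t/12}\qquad\text{for all }t\ge0 .
$$
*In particular, $\nu$ is $k$-maxitive, and $\mathcal E_k\le28\,k^{-\rho/12}$.*

The proof combines Friedgut's argument [12], the encoding by binary digits from [6], and the classical passage from a Poincaré inequality to exponential concentration [15]. We apply these to the deviation from a conditional median, which is again a Sugeno integral up to normalization.

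*Proof.* We may assume $m>k$. Write $S=S_\mu$. Near almost every point, $S$ equals a coordinate or a constant. Hence the numbers $\pi_i=\mathbf E|\partial_iS(U)|$ sum to at most one. Let $J$ index the $k$ largest of them. Then $\pi_i\le1/k$ for $i\notin J$, and so
$$
\sum_{i\notin J}\pi_i^{3/2}\le k^{-1/2}. \tag{6}
$$

*Step 1: the conditional median.* Define
$$
R(u)=\max\big\{t\in[0,1]:\mathbf P\big(S(u_J,U_{[m]\setminus J})\ge t\big)\ge\tfrac12\big\},
$$
and let $r(A)=R(\mathbf 1_A)$ for $A\subseteq J$. The set function $r$ is monotone. By (1), for $t\in(0,1]$ the probability above depends on $u$ only through $L_t(u)\cap J$. Thus $R(u)\ge t$ if and only if $r(L_t(u)\cap J)\ge t$, which means that
$$
R(u)=\bigvee_{A\subseteq J}\Big(r(A)\wedge\bigwedge_{i\in A}u_i\Big).
$$
Let $Y$ be either $S-R$ or $R-S$. Then $Y$ is Lipschitz, $\sum_i|\partial_iY|\le2$ almost everywhere, and $\mathbf P(Y>0\mid U_J)\le1/2$. Put
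$$
\lambda=\tfrac1{24}\log k,\qquad G=e^{\lambda\max(Y,0)}-1 .
$$
By the Cauchy–Schwarz inequality, $\mathbf E[G\mid U_J]^2\le\frac12\mathbf E[G^2\mid U_J]$. Therefore
$$
\tfrac12\mathbf EG^2\le\big\|G-\mathbf E[G\mid U_J]\big\|_2^2 . \tag{7}
$$

*Step 2: binary digits.* Write $U_i=\sum_{l\ge1}2^{-l}\omega_{il}$ with independent fair bits. Let $\widehat G(Q)$ be the Walsh coefficients of $G$, indexed by finite sets $Q$ of digit positions $(i,l)$. The right side of (7) is the sum of $\widehat G(Q)^2$ over those $Q$ that contain a position with $i\notin J$.

Let $\Delta_{il}F=(F-F')/2$, where $F'$ is $F$ evaluated with $\omega_{il}$ flipped. This operator retains exactly the coefficients with $(i,l)\in Q$. The flip pairs each point having $\omega_{il}=0$ with its translate by $2^{-l}$ in direction $i$. For Lipschitz $F$, integration along these segments gives
$$
\|\Delta_{il}F\|_1\le2^{-l}\|\partial_iF\|_1 . \tag{8}
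$$

*Step 3: large sets.* We use $(x-y)^2\le|x^2-y^2|$ for $x,y\ge0$, and then (8), to obtain
$$
\sum_Q|Q|\,\widehat G(Q)^2=\sum_{i,l}\|\Delta_{il}G\|_2^2\le\frac12\sum_i\|\partial_i(G^2)\|_1\le2\lambda\,\mathbf E[G^2+G].
$$
Hence the sets with $|Q|>8\lambda$ contribute at most $\frac14\mathbf E[G^2+G]$ to (7).

*Step 4: small sets.* Hypercontractivity [18, Chapter 9] gives
$$
\sum_{|Q|\le D}\widehat F(Q)^2\le3^D\|F\|_{4/3}^2 .
$$
This extends to countably many bits by conditioning on finitely many. For $i\notin J$, the function $R$ does not depend on $u_i$, so $\|\partial_iG\|_1\le\lambda e^\lambda\pi_i$. Together with $0\le G\le e^\lambda$ and (8), this yields
$$
\|\Delta_{il}G\|_{4/3}^2\le\|\Delta_{il}G\|_\infty^{1/2}\,\|\Delta_{il}G\|_1^{3/2}\le\lambda^{3/2}e^{2\lambda}\,2^{-3l/2}\,\pi_i^{3/2}.
$$
Sum over $l$ and $i\notin J$, and use (6). The sets with $|Q|\le8\lambda$ then contribute at most
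$$
3^{8\lambda}\lambda^{3/2}e^{2\lambda}k^{-1/2}\le e^{12\lambda}k^{-1/2}=1
$$
to (7), because $3^8<e^9$ and $\lambda^{3/2}\le e^\lambda$.

*Step 5: the tail bound.* Steps 3 and 4 turn (7) into $\mathbf EG^2\le\mathbf EG+4$. Thus $\|G\|_2\le(1+\sqrt{17})/2$, and $\mathbf E(1+G)^2<13$. Markov's inequality, applied to both choices of $Y$, gives
$$
\mathbf P(|S-R|>t)\le26\,e^{-2\lambda t}=26\,k^{-t/12}.
$$

It remains to normalize $r$. Let $\nu(A)=0$ if $A\cap J=\emptyset$, let $\nu(A)=1$ if $A\supseteq J$, and let $\nu(A)=r(A\cap J)$ otherwise. By (1), $S_\nu(u)$ is $R(u)$ clipped to the interval $[\min_{i\in J}u_i,\max_{i\in J}u_i]$.

Let $t\le1$. If $|S-R|\le t<|S-S_\nu|$, then $\min_{i\in J}U_i>t$ or $\max_{i\in J}U_i<1-t$. This has probability at most $2(1-t)^k\le2k^{-t/12}$, which proves the tail bound. Finally, the classifier $\mathbb I(S_\nu\ge\beta)$ errs outside the margin only if $|S-S_\nu|>\rho$. ∎

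The linear dependence of the exponent on the margin cannot be improved. Indeed, if $\kappa\le2$, then $a\ge\beta^2$ and $b\le\sqrt\beta$, so that
$$
\kappa-1=\frac{\log(b/a)}{\log(1/b)}\le\frac{2\rho}{a\log(1/b)}\le C_\beta\,\rho,\qquad C_\beta=\frac{4}{\beta^2\log(1/\beta)} .
$$
For all margins not covered by Section 4, Theorems 1 and 3 therefore give
$$
\frac{\beta^2}{32}\,k^{-C_\beta\rho}\le\mathcal E_k\le28\,k^{-\rho/12}.
$$

One may wonder whether a better choice of $J$, or a better analysis, would also recover Theorem 2. The next result, proved in Appendix B, rules this out.

**Proposition 1.** *Let $\rho>0$, and let $\alpha\in(0,1)$ solve $a^\alpha+(1-b)^\alpha=1$. Then $1/\alpha<\kappa$. Moreover, for each $k$ there is a capacity for which every classifier depending on at most $k$ features has error at least $k^{1-1/\alpha-o(1)}$, as $k\to\infty$.*

For example, take $\beta=0.5$ and $\rho=0.2$. The worst-case error of $k$-maxitive classifiers decays with exponent about $2.38$. For classifiers using $k$ selected features, the exponent is at most $0.74$.

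## 6 Conclusion

For independent features, a margin makes the cost of $k$-maxitivity polynomially small in $k$, whatever the number of criteria. For wide margins, the exponent is exactly $\kappa-1$. The hardest capacities, up to logarithmic factors, are those that demand one satisfied criterion from each of many groups. Several questions remain:

- For $1<\kappa\le2$, we have determined the exponent only up to a factor depending on $\beta$. We expect it to be $\kappa-1$ there as well, but have no proof.
- The construction (5) assumes that the capacity is known. It would be interesting to attain the same error from data in polynomial time.
- If the features have a joint density bounded by $\Lambda$, our upper bounds on the error hold with an additional factor $\Lambda$. Under arbitrary dependence they fail, and intermediate models, such as those with a few latent factors, are open.

## Appendix A: Proof of Theorem 1

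We use the dual of the tribes function of Ben-Or and Linial [4], a known obstacle to approximation by DNFs [19]. Let $w=\lceil\log(4k)/\log(1/b)\rceil$, so that
$$
\frac b{4k}\le b^w\le\frac1{4k}.
$$
Take $2k$ disjoint blocks $B_1,\dots,B_{2k}$ of $w$ criteria each. Let $\mu(A)=1$ if $A$ meets every block, and $\mu(A)=0$ otherwise. An instance is positive with probability $P_+=(1-b^w)^{2k}\ge1/2$.

Let $h$ have the form (2), with any threshold $\tau$, and let $x$ be the probability that $U$ is positive and accepted. Let $F_j$ be the event that both of the following hold:

- $L_\tau(U)$ contains a term disjoint from $B_j$;
- $L_b(U)$ meets every block other than $B_j$.

A term meets at most $k$ blocks. Hence at least $k$ of the events $F_j$ occur for each accepted positive instance, and $\sum_j\mathbf P(F_j)\ge kx$.

The event $F_j$ does not depend on the features in $B_j$. The events $F_j\cap\{U_i<a\text{ for all }i\in B_j\}$ therefore have probabilities $a^w\mathbf P(F_j)$. They are pairwise disjoint and consist of accepted negative instances. Since $ka^w\le1$ and $a^w=(b^w)^\kappa\ge a(4k)^{-\kappa}$, we obtain
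$$
\operatorname{err}_\mu(h)\ge(P_+-x)+ka^wx\ge ka^wP_+\ge\frac a2\,4^{-\kappa}k^{1-\kappa}.\qquad∎
$$

## Appendix B: Proof of Proposition 1

Put $p=1-b$. The function $s\mapsto a^s+p^s$ is strictly decreasing, and at $s=1/\kappa$ it equals $b+p^{1/\kappa}>1$. Hence $\alpha>1/\kappa$.

We use a biased version of the monotone address function [22]. Let $\xi=p^\alpha$, so that $1-\xi=a^\alpha$. For $d\ge1$, put $j=\lfloor(d+1)\xi\rfloor$ and $N=\binom dj$. As $j$ is a mode of the binomial distribution with parameters $d$ and $\xi$, we have $N\xi^j(1-\xi)^{d-j}\ge1/(d+1)$. Equivalently,
$$
p^ja^{d-j}\ge\big((d+1)N\big)^{-1/\alpha}.
$$
Choose the least $d$ with $N\ge2k$. The number $N$ grows exponentially in $d$, and by a factor of at most $d$ in the step from $d-1$ to $d$. Thus $d=O(\log k)$ and $N\le2kd$.

Take $d$ address criteria, and one further criterion $z_K$ for each set $K$ of $j$ address criteria. Let $\mu(A)=1$ if $A$ contains more than $j$ address criteria or contains some $K\cup\{z_K\}$. Let $\mu(A)=0$ otherwise.

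For each $K$, consider the event that the address features in $K$ are at least $b$ and all other address features are below $a$. These events are disjoint and have probability $p^ja^{d-j}$. On the event for $K$, the instance is positive if $U_{z_K}\ge b$ and negative if $U_{z_K}<a$. A classifier that does not read $z_K$ thus errs with conditional probability at least $\min(a,p)$. At least $N-k\ge k$ of the criteria $z_K$ are not read, so the error is at least
$$
k\,\min(a,p)\,\big(2kd(d+1)\big)^{-1/\alpha}=k^{1-1/\alpha-o(1)}.\qquad∎
$$
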